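\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\numberwithin{equation}{section}

\begin{document}

\noindent{\bf\Large Approximate controllability and extinct modes of the heat equation with memory when the interior control is switched off}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\underline{Abstract}}

\noindent
We study the Coleman--Gurtin heat equation in a bounded region of $\mathbb R^d$, with an interior control that is switched off at a time $\delta$ before the final time $T$. The memory kernel is of class $C^1$, and we assume that it does not agree with one exceptional exponential on an initial interval longer than $\delta$. We prove that approximate controllability holds up to finitely many eigenspaces of the Laplacian, which do not depend on the control region. In particular, an uncontrolled solution that vanishes on an open set during $(T-\delta,T)$ vanishes everywhere during that interval. At most one eigenspace is lost if $\delta\ge T/2$. If $\delta<T/2$, any finite family is lost for a suitable smooth kernel, which can be taken positive, decreasing and convex when $T$ is large. A one-dimensional example shows that, without the assumption on the kernel, the reachable set can reduce to zero.

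\bigskip

\noindent{\bf\underline{Keywords}} Heat equation with memory, approximate controllability, unique continuation, entire functions

\section{Introduction}

We study the Coleman--Gurtin equation
\begin{equation}\label{eq}
\theta'=a\theta+\Delta\theta+\int_0^tM(t-s)\Delta\theta(s)\,ds+\chi_\omega(x)u(t,x)
\end{equation}
with the conditions
\begin{equation}\label{bc}
\theta(0)=\xi\in L^2(\Omega),\qquad \theta=0\ \text{ on }\partial\Omega .
\end{equation}
Here $\Omega\subset\mathbb R^d$ is a bounded connected open set with $C^2$ boundary, $\omega\subseteq\Omega$ is open and nonempty, $a\in\mathbb R$, and $M\in C^1([0,\infty))$ is real.

Halanay and Pandolfi \cite{HP} proved that the states reachable at any time $T>0$ are dense in $L^2(\Omega)$. They obtain their control from a control of the memoryless heat equation by solving a Volterra equation. In general the resulting control stays active up to time $T$, even if the original one vanishes near $T$. Without memory, the control can be switched off as early as we wish and the reachable set remains dense. We ask: \emph{which targets can the system with memory approximate if the control must be switched off before the final time?}

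Throughout, $0<\delta<T$ and $T_0=T-\delta$. Let $\lambda_1^2<\lambda_2^2<\cdots$ be the distinct Dirichlet eigenvalues of $-\Delta$, with eigenspaces $H_j$ and orthogonal projections $\Pi_j$. We write $*$ for convolution in time.

\medskip

\noindent{\bf\underline{Definition}.}
\begin{enumerate}
\item The \emph{reachable set} $\mathcal R_{T,\delta}$ consists of the states $\theta(T)$ obtained from $\xi=0$ with controls $u\in L^2((0,T)\times\Omega)$ that vanish for $t>\delta$.
\item The $j$-th \emph{mode} is the solution of
\begin{equation}\label{mode}
v_j'=(a-\lambda_j^2)v_j-\lambda_j^2M*v_j,\qquad v_j(0)=1 .
\end{equation}
It is \emph{extinct} if $v_j=0$ on $(T_0,T)$. The set of the indices of the extinct modes is denoted by $\mathcal E$.
\item The \emph{delay} of the kernel is
\[
c_M=\sup\{c\ge0:\ M(t)=M(0)e^{(a+M(0))t}\text{ on }[0,c]\}.
\]
\end{enumerate}

The delay is zero in the usual physical situation $a=0$, $M(0)>0$, $M'(0)\le0$. It is also zero if $M(0)=0$ and $0\in\supp M$.

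Our main result is the following.

\begin{thm}\label{main}
Suppose $c_M\le\delta$. Then $\mathcal E$ is finite and, for every nonempty open set $\omega\subseteq\Omega$,
\[
\mathcal R_{T,\delta}^{\perp}=\bigoplus_{j\in\mathcal E}H_j .
\]
If in addition $\delta\ge T/2$, then $\mathcal E$ has at most one element.
\end{thm}

By duality, this is a unique continuation theorem. When $c_M\le\delta$, a solution with $u=0$ that vanishes on $(T_0,T)\times\omega$ vanishes on $(T_0,T)\times\Omega$, and such solutions form a space of finite dimension. Nothing is assumed about the solution during $(0,T_0)$, although these values enter the memory term.

The second result shows that the conclusions and the hypothesis are sharp. We state it for $a=0$; the substitution $\theta\mapsto e^{-at}\theta$ reduces any value of $a$ to this one.

\begin{thm}\label{examples}
Let $a=0$.
\begin{enumerate}
\item If $\delta<T/2$ and $S$ is a finite set of indices, there is $M\in C^\infty$ with $c_M=0$ and $\mathcal E=S$. For given $S$ and $\delta$, and all sufficiently large $T$, this kernel can be chosen positive, decreasing and convex.
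\item For every $\delta<T$ and every $j$ there is $M\in C^\infty$ with $c_M=0$ and $j\in\mathcal E$.
\item If $\Omega=(0,\pi)$, $c>\delta$ and $T=2c$, there is $M\in C^\infty$ with $c_M=c$ for which every mode is extinct. Then $\mathcal R_{T,\delta}=\{0\}$, even for $\omega=\Omega$.
\end{enumerate}
\end{thm}

\noindent{\bf\underline{Remark}.} Extinction is exceptional. If $M$ is replaced by $\sigma M$, then $v_j(T)$ is an entire function of $\sigma$ which is not zero at $\sigma=0$. So $\mathcal E$ is empty for all but countably many $\sigma$.

\medskip

\noindent{\bf\underline{Remark}.} Controls acting during $(t_1,t_2)$, with $t_2<T$, are covered by a translation of time. We do not treat boundary controls, and we do not describe $\mathcal R_{T,\delta}^\perp$ in general when $c_M>\delta$.

\subsection{Earlier work and the aims of this paper}

When the control may act up to time $T$, approximate controllability was proved in \cite{BI} for a class of completely monotone kernels and in \cite{HP} for all $C^1$ kernels; see also \cite{ZG,P}. For an analytic kernel the solutions are analytic in time, and switching off the control has no effect on density.

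The closest results on observation away from the initial time concern a memory term of order zero. Wang, Zhang and Zuazua \cite{WZZ} prove unique continuation and observability from a later time interval, for analytic kernels and observation sets that visit almost every point of $\Omega$. Ma, Wang and Zhang \cite{MWZ} observe at finitely many instants, on regions that cover $\overline\Omega$. A recent account of the negative results on controllability to zero is in \cite{SV}. Without memory, the propagation of zeros at fixed time is classical \cite{Mi}.

\emph{Our first aim} is to treat a short time interval and a small region together, with no analyticity assumption on the kernel. To our knowledge this case has not been considered.

\emph{Our second aim} is to show that the obstruction really occurs. Item 3 of Theorem~\ref{examples} is a counterpart of the pointwise degeneracy found by Popov \cite{Po} for delay equations in finite dimension.

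We take from \cite{HP} the use of the resolvent kernel (the MacCamy trick) in Section 2. Section 3 adapts some classical tools: Hankel determinants as in Kronecker's criterion, Pad\'e polynomials, Ehrenpreis' cutoff functions, and growth comparisons of the kind used in transcendence theory. The product in Section 4.2 comes from the moment method of \cite{FR}.

\section{Representation of the solutions and the proof of Theorem~\ref{main}}

Let $R\in C^1$ be the resolvent kernel of $M$, that is, $R=M-M*R$. Put
\[
L=R'-aR,\qquad s_j=a+M(0)-\lambda_j^2,\qquad y_j=v_j+M*v_j .
\]
Then
\begin{equation}\label{vy}
v_j=y_j-R*y_j,\qquad v_j'-av_j=-\lambda_j^2y_j .
\end{equation}
Inserting the first equality in the second, and using $R(0)=M(0)$, we find
\begin{equation}\label{y}
y_j'=s_jy_j+L*y_j,\qquad y_j(0)=1 .
\end{equation}
The function $L$ vanishes on $[0,c]$ exactly when $R(t)=M(0)e^{at}$ there, that is, when $M(t)=M(0)e^{(a+M(0))t}$ there. Hence $c_M=\inf\supp L$.

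Since $s_j\le s_1$, Gronwall's inequality gives
\begin{equation}\label{gron}
|y_j(t)|\le e^{\gamma t}\ \text{ on }[0,T],\qquad \gamma=|s_1|+\|L\|_{L^1(0,T)} .
\end{equation}
So the selfadjoint operators $\Phi(t)=\sum_jv_j(t)\Pi_j$ are uniformly bounded on $[0,T]$. Projection on the eigenspaces shows that the solution of \eqref{eq}--\eqref{bc}, as defined in \cite{HP}, is
\[
\theta(t)=\Phi(t)\xi+\int_0^t\Phi(t-s)\chi_\omega u(s)\,ds .
\]
Consequently
\begin{equation}\label{dual}
\eta\perp\mathcal R_{T,\delta}\iff \Phi(t)\eta=0\text{ on }\omega\text{ for every }t\in(T_0,T).
\end{equation}

Theorem~\ref{main} rests on the following statement about functions of one variable, which is proved in Section 3.

\begin{thm}\label{core}
Let $L\in L^1(0,T)$ be real, with $\inf\supp L\le\delta$. Let $s_1>s_2>\cdots\to-\infty$ and let $y_j$ solve \eqref{y}. Suppose that, for every integer $k\ge0$,
\[
\sum_j|c_js_j^k|<\infty\qquad\text{and}\qquad \sum_jc_js_j^ky_j=0\ \text{ on }(T_0,T).
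\]
Then only finitely many $c_j$ are different from zero.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{dual}, $H_j\perp\mathcal R_{T,\delta}$ for $j\in\mathcal E$.

Conversely, let $\eta\perp\mathcal R_{T,\delta}$, and fix a closed ball in $\omega$. Each nonzero $\Pi_j\eta$ is real analytic in $\Omega$, so it does not vanish identically on this ball. By Baire's theorem there is a smooth $\varphi$, supported in the ball, such that
\[
c_j:=\lambda_j^2\langle\Pi_j\eta,\varphi\rangle\ne0\qquad\text{whenever }\Pi_j\eta\ne0 .
\]
We have $\sum_j|c_j|\lambda_j^{2k}\le\|\eta\|\,\|\Delta^{k+1}\varphi\|$. Test \eqref{dual} with $\Delta^k\varphi$ and apply $d/dt-a$. By \eqref{vy} we get $\sum_jc_j\lambda_j^{2k}y_j=0$ on $(T_0,T)$ for all $k$. As $s_j$ is an affine function of $\lambda_j^2$, Theorem~\ref{core} shows that $\eta$ is a finite sum of eigenfunctions. Then $\Phi(t)\eta$ is real analytic in $\Omega$, and so it is zero for $t\in(T_0,T)$. Thus $j\in\mathcal E$ whenever $\Pi_j\eta\neq0$.

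If $\mathcal E$ were infinite, $\mathcal R_{T,\delta}^\perp$ would contain an element with infinitely many nonzero components, which we have just excluded.

Finally let $\delta\ge T/2$, so that $2T_0\le T$, and let $i\ne j$ belong to $\mathcal E$. By \eqref{vy}, $y_i$ and $y_j$ vanish on $(T_0,T)$. Redefine them as zero outside $[0,T]$. Equation \eqref{y} gives
\[
y_i-y_j=(s_i-s_j)\,y_i*y_j
\]
on $[0,T]$, and so on $\mathbb R$, because both sides are supported in $[0,2T_0]$. Let $b_i,b_j>0$ be the right endpoints of the two supports. By Titchmarsh's theorem the support of $y_i*y_j$ ends at $b_i+b_j>\max(b_i,b_j)$, a contradiction.
\end{proof}

The same proof, with $v_j=y_j$ and $s_j=-\lambda_j^2$, applies to the equation $\theta'=\Delta\theta+L*\theta+\chi_\omega u$ for every real $L\in L^1(0,T)$ with $\inf\supp L\le\delta$.

\section{Series of modes with a gap: the proof of Theorem~\ref{core}}

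We extend $L$ by zero outside $(0,T)$. Then $y_j$ is defined on $[0,\infty)$, where it satisfies \eqref{gron}. Functions of time are zero for $t<0$, and $\hat g(z)=\int e^{-zt}g(t)\,dt$. We have
\[
\hat y_j=\frac1{\Psi-s_j}\quad(\re z>\gamma),\qquad \Psi(z)=z-\hat L(z),
\]
and $\hat L(z)\to0$ as $\re z\to+\infty$.

We argue by contradiction. First we show that the transforms of the series in Theorem~\ref{core}, truncated at $T$, satisfy a recurrence relation in $k$. Then we prove that its coefficients have a pole, and that they are rational. Analytic continuation to the pole gives the contradiction.

\subsection{Entire functions and gaps}

Let $\mathcal C$ be the Cartwright class, that is, the ring of the entire functions of exponential type with $\int_{\mathbb R}(1+t^2)^{-1}\log^+|f(it)|\,dt<\infty$. For $f\in\mathcal C$ put
\[
\alpha(f)=-\limsup_{x\to+\infty}\frac{\log|f(x)|}x,\qquad
\beta(f)=\limsup_{x\to+\infty}\frac{\log|f(-x)|}x .
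\]
We use the following classical properties of nonzero elements of $\mathcal C$; see \cite[Lectures 9, 16, 17]{Le}.

\begin{enumerate}
\item[(C1)] The numbers $\alpha(f)\le\beta(f)$ are finite, and they add when functions are multiplied. The number of zeros of $f$ in $|z|\le\rho$ is $(\beta(f)-\alpha(f))\rho/\pi+o(\rho)$.
\item[(C2)] A quotient of elements of $\mathcal C$ which is entire belongs to $\mathcal C$.
\item[(C3)] The Borel transform of $f(-z)$ is holomorphic outside $[\alpha(f),\beta(f)]$. If $f=\hat g$, with $g\in L^1$ of compact support, this interval is the convex hull of $\supp g$, and the Borel transform is $\int g(t)(w-t)^{-1}dt$.
\end{enumerate}

By (C1), $\alpha$ and $\beta$ extend to the field of fractions $\F$ of $\mathcal C$. They satisfy
\[
\alpha(f+g)\ge\min(\alpha(f),\alpha(g)),\qquad \beta(f+g)\le\max(\beta(f),\beta(g)),
\]
with $\alpha(0)=+\infty$ and $\beta(0)=-\infty$. We write
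\[
f\equiv g\quad\text{when}\quad\alpha(f-g)\ge T .
\]
Such a congruence can be multiplied by any element with $\alpha\ge0$, for instance by $z$, $\hat L$ or $\Psi$.

We say that $f\in\F$ has \emph{few poles} if it has $o(\rho)$ poles in $|z|\le\rho$, counted with multiplicity. By (C1), a nonzero $f$ with few poles has $(\beta(f)-\alpha(f))\rho/\pi+o(\rho)$ zeros there. In particular,
\begin{equation}\label{few}
f\text{ has few poles and }\alpha(f)>\beta(f)\quad\Longrightarrow\quad f=0 .
\end{equation}
It also follows that
\[
\F_0=\{f\in\F:\ f\text{ has few poles},\ \alpha(f)\ge0,\ \beta(f)\le0\}
\]
is a field, whose nonzero elements have $\alpha=\beta=0$.

Fix an integer $n_*$ with $n_*\delta>T$.

\begin{lem}\label{rank}
Let $X\in\mathcal C$. The vectors $(f_0,\dots,f_{n_*-1})\in\mathcal C^{n_*}$ such that $\alpha(f_i)\ge0$, $\beta(f_i)\le T_0$ and $f_{i+1}\equiv Xf_i$ all lie in one hyperplane of $\F^{n_*}$.
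\end{lem}

\begin{proof}
Take $n_*$ such vectors as the columns of a matrix. Its determinant has $\beta\le n_*T_0$. Starting from the bottom, subtract from each row $X$ times the preceding one. This shows that the determinant has $\alpha\ge(n_*-1)T>n_*T_0$. So it is zero.
\end{proof}

The next lemma is the only place where the assumption on $\supp L$ is used.

\begin{lem}\label{powers}
Let $g$ be bounded and supported in $[0,T_0]$, with $0\in\supp g$. Then there is $k\ge0$ such that $\Psi^k\hat g$ is not congruent to any $W\in\mathcal C$ with $\beta(W)\le T_0$.
\end{lem}

\begin{proof}
Otherwise every $\hat L^k\hat g=(z-\Psi)^k\hat g$ is congruent to such a $W$. By (C3), the Cauchy transform of $h_k=L^{*k}*g$ is then holomorphic across $(T_0,T)$. So $h_k=0$ on $(T_0,T)$ for every $k$.

Put $A_k(z)=\int_0^Te^{-zt}h_k(t)\,dt$, so that $A_k\equiv\hat L^k\hat g$. By Lemma~\ref{rank} there are $b_i\in\F$, not all zero, with
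\[
\sum_{i<n_*}b_iA_{k+i}=0\qquad(k\ge0).
\]
For $z$ outside a discrete set, $\sum_kA_k(z)w^k$ is therefore a rational function of $w$ whose numerator has degree less than $n_*$. It is also entire in $w$, because for every $\sigma>0$
\[
\sup_{[0,T]}|h_k|\le e^{\sigma T}\|g\|_\infty\|e^{-\sigma t}L\|_{L^1}^k .
\]
Hence $A_{n_*}=0$. With $c=\inf\supp L$, this gives $n_*c\ge T$, so that $0<c\le\delta$. Some multiple $kc$ then lies in $[T_0,T)$. This is impossible, since $\inf\supp h_k=kc$ and $h_k=0$ on $(T_0,T)$.
\end{proof}

We denote by $\Sigma$ a region $\{|z|\ge\rho_0,\ |\arg z|\le3\pi/4\}$, with $\rho_0$ as large as needed. The following lemma is proved in the appendix.

\begin{lem}\label{sector}
Let $0\le t_1<t_2$. Let $E$ be holomorphic near $\Sigma$, with
\[
|E(z)|\le C|z|^N\max(1,e^{-t_1\re z})\ \text{ on }\Sigma,\qquad E(x)=O(e^{-t_2x})\ \text{ as }x\to+\infty .
\]
Then $E=0$.
\end{lem}

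\subsection{A recurrence relation}

\emph{From now on we assume that infinitely many $c_j$ are nonzero.} For $p\in\C[s]$ define
\begin{align*}
m(p)&=\sum_jc_jp(s_j), & G_p(s)&=\sum_j\frac{c_jp(s_j)}{s-s_j},\\
g_p(t)&=\sum_jc_jp(s_j)y_j(t), & P(p)(z)&=\int_0^Te^{-zt}g_p(t)\,dt .
\end{align*}
We write $G=G_1$ and $m_k=m(s^k)$. Then $\hat g_p=G_p(\Psi)$ and
\begin{equation}\label{G}
G_{sp}=sG_p-m(p).
\end{equation}
Since $g_p=0$ on $(T_0,T)$, we have $\beta(P(p))\le T_0$. The equalities $g_{sp}=g_p'-L*g_p$ and $g_p(0)=m(p)$ give $P(sp)\equiv\Psi P(p)-m(p)$. Hence
\begin{equation}\label{cong}
P(s^kp)\equiv\Psi^kP(p)-\sum_{i<k}m(s^ip)\Psi^{k-1-i}.
\end{equation}
Moreover,
\begin{equation}\label{start}
\alpha(P(p))=0\qquad\text{if }p\ne0 .
\end{equation}
Indeed, suppose that $g_p=0$ on $(0,\varepsilon)$. Then $G_p(\Psi(x))=O(e^{-\varepsilon x})$. As $\Psi(x)=x+o(1)$ is real, $G_p(x)=O(e^{-\varepsilon x})$. Since $G_p$ is bounded on $\Sigma$, Lemma~\ref{sector} gives $G_p=0$. But $G_p$ has infinitely many poles.

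We extend $P$ and $m$ to $\F[s]$ by $\F$-linearity, and put
\[
V_n=\{p\in\C[s]:\ m(s^ip)=0\ \text{ for }0\le i<n\}.
\]
The space $V_n$ contains a nonzero polynomial of degree at most $n$. Since $sV_{n+1}\subseteq V_n$, the set
\[
I=\{X\in\F[s]:\ \text{for some }n,\ P(Xp)=0\text{ for all }p\in V_n\}
\]
is an ideal. It is nonzero by \eqref{cong} and Lemma~\ref{rank}, and proper by \eqref{start}. Let
\[
Q(s)=\sum_{i=0}^rQ_is^i,\qquad Q_r=1,\quad r\ge1,
\]
be its monic generator. Fix $n_0\ge r$ such that $P(Qp)=0$ for $p\in V_{n_0}$.

Let $\vec P(p)=(P(s^ip))_{0\le i<r}$ and let $\Lambda$ be the companion matrix of $Q$. For $\mu\in\C$ we have
\begin{equation}\label{rec}
\vec P((\mu-s)^kp)=(\mu-\Lambda)^k\vec P(p)\qquad(p\in V_{n_0+k}).
\end{equation}

\begin{lem}\label{small}
We have $Q\in\F_0[s]$ and $Q(\Psi)\equiv0$. Moreover $Q=Q_*^\nu$ for some $\nu\ge1$, where $Q_*\in\F_0[s]$ is monic and irreducible over the field of all meromorphic functions on $\C$.
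\end{lem}

\begin{proof}
By the minimality of $r$, the vectors $\vec P(p)$ with $p\in V_{n_0+k}$ span $\F^r$. Choose $r$ of them with determinant $D_k\ne0$. By \eqref{rec}, both $D_k$ and $Q(\mu)^kD_k$ belong to $\mathcal C$ and have $\alpha\ge0$ and $\beta\le rT_0$. If $Q(\mu)\ne0$, it follows that $|\alpha(Q(\mu))|$ and $|\beta(Q(\mu))|$ are at most $rT_0/k$. It also follows that $Q(\mu)$ has at most $rT_0\rho/(\pi k)+o(\rho)$ poles in $|z|\le\rho$. As $k$ is arbitrary, $Q(\mu)\in\F_0$. Interpolation in $\mu$ gives $Q_i\in\F_0$.

For a nonzero $p\in V_{n_0}$, \eqref{cong} gives $0=P(Qp)\equiv Q(\Psi)P(p)$. So $Q(\Psi)\equiv0$, by \eqref{start}.

Let $f$ be a coefficient of a monic factor of $Q$ over the meromorphic functions. The usual bound for the factors of a polynomial gives $|f(z)|\le2^r\sum_i|Q_i(z)|$. Multiplying by a common denominator of the $Q_i$, we see that $f\in\F$, and then that $f\in\F_0$.

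Suppose that $Q=X_1X_2$ with nonconstant, monic, coprime factors. They belong to $\F_0[s]$, so $B_1X_1+B_2X_2=1$ for some $B_1,B_2\in\F_0[s]$. Evaluating at $\Psi$, we see that one factor, say $X_2$, has $\alpha(X_2(\Psi))=0$. Hence $X_1(\Psi)\equiv0$, and $P(X_1p)\equiv0$ for $p\in V_{n_0}$. But $P(X_1p)$ has few poles and $\beta\le T_0$, so it vanishes by \eqref{few}. Thus $X_1\in I$, contrary to the minimality of $r$.
\end{proof}

Let $Y$ be the Riemann surface of $Q_*$; see \cite[\S8]{Fo}. It is connected. It carries a proper holomorphic map $z:Y\to\C$ and a meromorphic function $\psi$ whose values on the fibre over $z$ are the roots of $Q_*(z,\cdot)$.

\subsection{The existence of a pole}

\begin{lem}\label{pole}
\begin{enumerate}
\item The functionals $p\mapsto m(s^ip)$, $i\ge0$, are linearly independent on $\C[s]$.
\item The function $\psi$ has a pole $\zeta_0\in Y$.
\item There is $C_0$ such that $|m_k|\le C_0^{k+1}$ for all $k$.
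\end{enumerate}
\end{lem}

\begin{proof}
1. If $\sum_ib_im(s^ip)=0$ for all $p$, then $p_0=\sum_ib_is^i$ belongs to every $V_n$. By \eqref{cong}, $\Psi^kP(p_0)\equiv P(s^kp_0)$ for all $k$. Lemma~\ref{powers} and \eqref{start} force $p_0=0$.

2. Otherwise the $Q_i$ are entire, so they belong to $\mathcal C\cap\F_0$ by (C2). The same then holds for the coefficients of the remainder $X_k$ of $s^k$ modulo $Q$. For a nonzero $p\in V_{n_0}$ we get
\[
\Psi^kP(p)\equiv X_k(\Psi)P(p)\equiv P(X_kp).
\]
The last function belongs to $\mathcal C$ and has $\beta\le T_0$. This contradicts Lemma~\ref{powers}.

3. The linear map $p\mapsto P(Qp)$ vanishes on $V_{n_0}$. So there is $q\in\F[s]$, of degree less than $n_0$, such that $P(Qp)=m(qp)$ for all $p\in\C[s]$. Introduce the formal series
\[
\mathcal P=\sum_{k\ge0}P(s^k)s^{-k-1},\qquad \Gamma=\sum_{k\ge0}m_ks^{-k-1}.
\]
The preceding identity says exactly that $h:=Q\mathcal P-q\Gamma$ belongs to $\F[s]$.

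Choose a local coordinate $w$ at $\zeta_0$ in which $\psi=w^{-l}$, and substitute $z=z(w)$ and $s=w^{-l}$. Since every $P(s^k)$ is entire, $\mathcal P$ becomes a formal power series in $w$. As $Q(\psi)=0$, we obtain the identity of formal Laurent series
\[
q(\psi)\sum_{k\geq0}m_kw^{l(k+1)}=-h(\psi).
\]
If $q(\psi)=0$, then $h(\psi)=0$ and $Q_*$ divides both $q$ and $h$. In this case $(Q/Q_*)\mathcal P-(q/Q_*)\Gamma$ is a polynomial, which gives $Q/Q_*\in I$. This is impossible. So $q(\psi)\ne0$, and the series is the expansion of a meromorphic function. Hence it converges near $w=0$.
\end{proof}

Thus $\Gamma$ is holomorphic for $|s|>C_0$. The difference
\[
D=G-\Gamma
\]
is bounded on $\Sigma$. It is not identically zero, because the poles of $G$ are unbounded. By \eqref{G} and induction on the degree of $p$,
\begin{equation}\label{split}
G_p(s)=p(s)D(s)+\sum_{k\ge0}m(s^kp)s^{-k-1}\qquad(s\in\Sigma).
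\end{equation}

\subsection{The coefficients are rational}

Put $\|p\|_n=\max_{|s|=n}|p(s)|$. Let $\kappa_n$ be the $n$-fold convolution of $(n/\delta)\chi_{[0,\delta/n]}$. It is supported in $[0,\delta]$, and
\[
\hat\kappa_n(z)=\Bigl(\frac{1-e^{-\delta z/n}}{\delta z/n}\Bigr)^n .
\]
In this subsection $C$ denotes constants independent of $n$.

\begin{lem}\label{upper}
There is $C_1$ such that, if $n\ge1$, $\deg p\le n$ and $\|p\|_n\le1$, then
\begin{align}
|\hat\kappa_nP(p)|&\le C_1^ne^{T|z|} &&(z\in\C),\label{u1}\\
|\hat\kappa_n\,(G_p(\Psi)-P(p))|&\le C_1^ne^{-T\re z} &&(\re z\ge\gamma+1),\label{u2}\\
|P(p)|&\le C^n &&(|z|\le n/\delta).\label{u3}
\end{align}
\end{lem}

\begin{proof}
Let $\mathcal Lf=f'-L*f$, in the sense of distributions on $\mathbb R$. For $k\le n$, apply $\mathcal L$ to $k$ different factors of $\kappa_n$. This shows that $\mathcal L^k\kappa_n$ is a measure on $[0,\infty)$ of total variation at most $(2n/\delta+\|L\|_{L^1})^k$. By \eqref{G},
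\[
\kappa_n*g_{s^k}=(\mathcal L^k\kappa_n)*g_1-\sum_{i<k}m_i\,\mathcal L^{k-1-i}\kappa_n .
\]
The coefficient of $s^k$ in $p$ has modulus at most $n^{-k}$. Using $|m_i|\le C_0^{i+1}$, we get
\[
\int_0^\infty e^{-(\gamma+1)t}|\kappa_n*g_p|\,dt\le C^n .
\]
Since $g_p=0$ on $(T_0,T)$ and $T_0+\delta=T$, the restriction of $\kappa_n*g_p$ to $[0,T]$ has transform $\hat\kappa_nP(p)$. Estimating this restriction and the remaining part gives \eqref{u1} and \eqref{u2}. Finally, $|\hat\kappa_n|\ge4^{-n}$ for $|z|\le n/\delta$, which gives \eqref{u3}.
\end{proof}

Choose $p_n\in V_n$ with $\deg p_n\le n$ and $\|p_n\|_n=1$.

\begin{lem}\label{lower}
For every $\rho>0$ there is $C$ such that, for infinitely many $n$,
\[
\max_{|z|=\rho}|P(p_n)(z)|\ge e^{-Cn\log n}.
\]
\end{lem}

\begin{proof}
Fix $K\ge4$ so large that
\[
e^{-\delta K/3}\le\tfrac12,\qquad C_1e^{-TK/3}<(32e\delta K)^{-1}.
\]
By Lemma~\ref{sector} there are arbitrarily large $x$ with $|D(x)|\ge e^{-x/K}$. For such an $x$ put $n=\lceil x/K\rceil$, and consider the circle $|s-x|=x/2$.

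The mean of $\log|D|$ on this circle is at least $-n$, by subharmonicity. The circle $|s|=n$ lies in the disc $|s-x|\le2x$, so the maximum of $|p_n|$ on our circle is at least $4^{-n}$. For a polynomial of degree at most $n$, the maximum on a circle is at most $2^n$ times the geometric mean. So the mean of $\log|p_n|$ is at least $-n\log8$. Hence there is a point $s$ of the circle with
\[
|p_n(s)D(s)|\ge(8e)^{-n}.
\]

We have $m(s^kp_n)=0$ for $k<n$, and $|m(s^kp_n)|\le2C_0^{k+1}$ for all $k$ if $n\ge2C_0$. Since $|s|\ge n$, the series in \eqref{split} is at most $2(C_0/n)^n$ in modulus. Thus $|G_{p_n}(s)|\ge\frac12(8e)^{-n}$ for large $n$.

By Rouch\'e's theorem, $s=\Psi(z)$ for some $z$ with $|z-s|<1$. For large $n$ we have $\re z\ge Kn/3$ and $|z|\le2Kn$, so that $|\hat\kappa_n(z)|\ge(4\delta K)^{-n}$. Now \eqref{u2} gives
\[
|\hat\kappa_n(z)P(p_n)(z)|\ge\tfrac12(32e\delta K)^{-n}-(C_1e^{-TK/3})^n\ge e^{-Cn}.
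\]
By \eqref{u1}, the same function is at most $e^{Cn}$ on the circle of radius $4Kn$. Apply the three circles theorem with radii $\rho$, $2Kn$ and $4Kn$. The weight of the inner circle is $\log2/\log(4Kn/\rho)$, so
\[
\max_{|z|=\rho}|\hat\kappa_nP(p_n)|\ge e^{-Cn\log n}.
\]
This proves the lemma, because $|\hat\kappa_n|\le e^{\delta\rho}$ on $|z|=\rho$.
\end{proof}

\begin{lem}\label{rational}
The coefficients of $Q_*$, and hence those of $Q$, are rational functions of $z$.
\end{lem}

\begin{proof}
Let $\mathsf E$ be the spectral projection of $\Lambda$ for the eigenvalue $\psi$, and put $\mathsf N=(\Lambda-\psi)\mathsf E$, so that $\mathsf N^r=0$. The entries of these matrices are polynomials in $\psi$ over $\F_0$. Since $|\psi|\le\sum_i|Q_i|$, we can clear the denominators and find a nonzero $B\in\mathcal C$ such that the matrices $B\mathsf N^i\mathsf E$, $0\le i<r$, are holomorphic on $Y$ and bounded by $Ce^{C|z|}$.

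Put $F_n=B\mathsf E\vec P(p_n)$. Fix $\mu\in\C$ and, for large $n$, let $k=n-n_0$. On the range of $\mathsf E$ we have $\mu-\psi=(\mu-\Lambda)+\mathsf N$. So \eqref{rec} gives
\[
(\mu-\psi)^kF_n=\sum_{i<r}\binom ki B\mathsf N^i\mathsf E\,\vec P\bigl((\mu-s)^{k-i}p_n\bigr).
\]
Hence $F_n$ and $(\mu-\psi)^kF_n$ are holomorphic on $Y$. By \eqref{u3}, used with $3n$ in place of $n$, both are bounded by $e^{Cn\log n}$ over the disc $|z|\le n/\delta$.

Since $Q=Q_*^\nu$, the sum of $\mathsf E$ over a generic fibre is the identity. So the sum of $F_n$ over that fibre is $B\vec P(p_n)$. Choose $\rho$ such that $B$ has no zero on $|z|=\rho$, and consider only the integers $n$ given by Lemma~\ref{lower}. Some component $f_n$ of $F_n$ satisfies $|f_n|\ge e^{-Cn\log n}$ at a point over this circle.

We recall that a sequence of subharmonic functions on a connected surface, locally bounded from above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$. This is \cite[Theorem 4.1.9]{Ho}, applied in charts. After passing to a subsequence, the functions $(n\log n)^{-1}\log|f_n|$ are therefore bounded in $L^1_{\rm loc}(Y)$.

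Let $U_n(z)$ be the product of $f_n$ over the fibre of $z$, with multiplicities. Then $U_n$ and $Q_*(\mu)^kU_n$ are entire, and they are bounded by $e^{Cn\log n}$ for $|z|\le n/\delta$. Denote by $[\,\cdot\,]_\sigma$ the mean over the circle $|z|=\sigma$. By the $L^1_{\rm loc}$ bound and subharmonicity,
\[
[\log|U_n|]_1\ge\frac1\pi\int_{|z|<1}\log|U_n|\ge-Cn\log n .
\]
Write $Q_*(\mu)=h_1/h_0$, where $h_0$ and $h_1$ are entire and have no common zeros. Then $Z_n=U_n/h_0^k$ is entire, and
\[
[\log|Z_n|]_{n/\delta}\ge[\log|Z_n|]_1\ge-Cn\log n .
\]
The upper bounds for $h_0^kZ_n$ and $h_1^kZ_n$ now give
\[
[\log\max(|h_0|,|h_1|)]_{n/\delta}\le C\log n
\]
for infinitely many $n$. Up to a constant, the left side is the Nevanlinna characteristic of $Q_*(\mu)$ at the radius $n/\delta$. A meromorphic function whose characteristic is $O(\log\sigma)$ along a sequence of radii $\sigma\to\infty$ is rational. Since $\mu$ is arbitrary, the lemma follows by interpolation.
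\end{proof}

\subsection{End of the proof}

Let $\mathcal W$ be the span, over the rational functions, of $1$ and of all the $P(p)$ with $p\in\C[s]$. Its elements satisfy the growth condition of Lemma~\ref{sector} on $\Sigma$, with $t_1=T_0$. We claim that
\begin{equation}\label{heads}
\Psi^k\equiv W_k\quad\text{for some }W_k\in\mathcal W\qquad(0\le k<r),
\end{equation}
with $W_0=1$. By Lemma~\ref{pole} there is $p$ such that, for $0\le i<r$, the number $m(s^ip)$ is $1$ if $i=r-1-k$ and $0$ otherwise. Then \eqref{cong} and $Q(\Psi)\equiv0$ give
\[
-P(Qp)\equiv\Psi^k+Q_{r-1}\Psi^{k-1}+\dots+Q_{r-k},
\]
and \eqref{heads} follows by induction on $k$.

Write $f\approx g$ if $f(x)-g(x)=O(e^{-tx})$ as $x\to+\infty$, for every $t<T$. The congruences \eqref{heads} and $Q(\Psi)\equiv0$ hold in this sense too, since their denominators are polynomials.

On $\Sigma$ the roots $\psi_i$ of $Q_*$ are holomorphic and are given by distinct Puiseux series at infinity. So, for some $N$, they are bounded by $|z|^N$ and their mutual distances are at least $|z|^{-N}$. We have $\prod_i(\Psi-\psi_i)^\nu\approx0$. Hence, for large $x$, exactly one root is at distance less than $x^{-N}/2$ from $\Psi(x)$. By continuity it is always the same root, say $\psi_1$. Since $\nu\le r$, it follows that
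\[
(\Psi-\psi_1)^r\approx0 .
\]
In particular $\psi_1(x)-x\to0$. The Puiseux expansion then shows that $\psi_1(z)=z+o(1)$ throughout $\Sigma$. So the functions $G_p^{(k)}(\psi_1)$ are holomorphic and bounded there.

For $0\le k<r$ put
\[
e_k=\sum_{i\le k}\binom kiW_i\,(-\psi_1)^{k-i},
\]
so that $e_k\approx(\Psi-\psi_1)^k$ and $e_0=1$. Since $P(p)\approx G_p(\Psi)$, Taylor's formula shows that the two sides of
\begin{equation}\label{exact}
P(p)=\sum_{k<r}\frac{e_k}{k!}\,G_p^{(k)}(\psi_1)
\end{equation}
are related by $\approx$. By Lemma~\ref{sector}, with $T_0=t_1<t_2<T$, they are equal.

Let $J<r$ be the largest index for which $e_J$ is not identically zero. Take $p=s^i$ in \eqref{exact}, multiply by $\binom Ji(-\psi_1)^{J-i}$, and sum over $0\le i\le J$. By \eqref{G}, $G_{s^i}-s^iG$ is a polynomial. Moreover, the $k$-th derivative of $(s-\psi_1)^JG(s)$ at $s=\psi_1$ is $0$ for $k<J$ and $J!\,G(\psi_1)$ for $k=J$. We find that $e_JG(\psi_1)$ is a polynomial in $\psi_1$ whose coefficients are meromorphic on $\C$. The same is true of $e_J$.

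Consequently $G\circ\psi$ agrees, on an open subset of $Y$, with a function that is meromorphic on all of $Y$. The equality extends to the connected set $Y\setminus\psi^{-1}(\infty)$. In every neighbourhood of the pole $\zeta_0$, the function $\psi$ takes all sufficiently large values. Since the poles of $G$ are unbounded, the poles of $G\circ\psi$ accumulate at $\zeta_0$. This is impossible for a meromorphic function, and Theorem~\ref{core} is proved. \qed

\section{Lack of approximate controllability}

In this section $a=0$, and we prove Theorem~\ref{examples}.

\subsection{Finitely many extinct modes}

We begin with item 1, so that $T/2<T_0$. Fix $b\in(0,\lambda_1^2)$ and put $t_0=\max(T/2,T_0-1)$. We look for
\[
M(t)=e^{-bt}+N(t),\qquad N\in C^\infty,\quad\supp N\subseteq[t_0,T_0].
\]
Such a kernel has $c_M=0$. Let $w_j$ be the $j$-th mode for $N=0$. Then
\[
\hat w_j=\frac1{d_j},\qquad d_j(z)=z+\lambda_j^2\Bigl(1+\frac1{z+b}\Bigr).
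\]
We have $v_j=w_j-\lambda_j^2\,w_j*N*v_j$, and $N*N=0$ on $[0,T]$. Hence
\[
v_j=w_j-\lambda_j^2\,w_j*w_j*N\qquad\text{on }[0,T].
\]
For $t>T_0$ the right side is the sum of the residues of $e^{zt}(d_j-\lambda_j^2\hat N)/d_j^2$ at the zeros of $d_j$. Therefore $j\in\mathcal E$ if and only if
\begin{equation}\label{interp}
d_j-\lambda_j^2\hat N\ \text{ vanishes to order at least }2l\text{ at each zero of }d_j\text{ of order }l .
\end{equation}

Functions $d_j$ with different indices have no common zero, since such a zero would satisfy both $z=0$ and $z+b=-1$. Finitely many values and derivatives of $\hat N$ can be prescribed at will, because the functions $t^ke^{-zt}$ are linearly independent on $[t_0,T_0]$. The conditions \eqref{interp} are symmetric under conjugation. So the real functions $N$ that satisfy them for all $j\in S$ form a nonempty closed affine subspace of $C^\infty$. For each $j\notin S$, \eqref{interp} defines a proper closed affine subspace of it. By Baire's theorem, $\mathcal E=S$ for a dense set of these functions $N$.

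Now fix $S$ and $\delta$, and let $T\to\infty$. Write $N(t)=N_1(t-t_0)$ with $\supp N_1\subseteq[0,1]$. The conditions prescribe finitely many derivatives of $\hat N_1$, namely those of $e^{t_0z}d_j(z)/\lambda_j^2$ at the zeros of $d_j$. With $\sigma=z+b$, these zeros solve
\[
\sigma^2+(\lambda_j^2-b)\sigma+\lambda_j^2=0,
\]
so they have $\re z<-b$. The prescribed numbers are thus $o(e^{-bT})$. Choosing $N_1$ as a linear function of them, we get $\|N\|_{C^2}=o(e^{-bT})$. For large $T$ this gives $M>0$, $M'<0$ and $M''>0$ on $[0,\infty)$. By the density just proved, we can keep these inequalities and have $\mathcal E=S$.

For item 2, take a smooth real $v$ that vanishes for $t\ge T_0$ and agrees near $0$ with the $j$-th mode of the kernel $e^{-t}$. Put $h=-v-v'/\lambda_j^2$, so that $h(0)=0$. The function $v$ solves \eqref{mode} exactly when $M*v=h$, that is, when
\[
M+v'*M=h' .
\]
This Volterra equation has a unique solution $M$. It is smooth, and it equals $e^{-t}$ near $0$ by uniqueness. So $c_M=0$ and $j\in\mathcal E$.

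\subsection{Extinction of every mode}

For item 3 we have $\lambda_j^2=j^2$ and $c=T/2<T_0$. We take $M=N$, supported in $[c,T_0]$. The preceding computation applies with $d_j=z+j^2$, and \eqref{interp} becomes
\begin{equation}\label{all}
\hat N(-j^2)=0,\qquad j^2\hat N'(-j^2)=1 .
\end{equation}
Let $\varrho\ge0$ be a Gevrey function of order $3/2$ whose support is $[c,T_0]$. Put
\[
\mathcal S(z)=\prod_{k\ge1}\Bigl(1+\frac z{k^2}\Bigr)=\frac{\sinh\pi\sqrt z}{\pi\sqrt z},\qquad
X(z)=\sum_{j\ge1}\frac{4j^2}{\hat\varrho(-j^2)}\,\frac{\mathcal S(z)^2}{z+j^2}.
\]
We have $\hat\varrho(-j^2)\ge e^{cj^2}\int\varrho$, and both $|\mathcal S(z)|$ and $|\mathcal S(z)/(z+j^2)|$ are at most $e^{\pi\sqrt{|z|}}$. So $X$ is entire, with $|X(z)|\le Ce^{2\pi\sqrt{|z|}}$. Its Taylor coefficients $x_k$ are real and satisfy $|x_k|\le C^{k+1}/(2k)!$. Hence
\[
N=\sum_{k\ge0}x_k\varrho^{(k)}
\]
converges in $C^\infty$, is supported in $[c,T_0]$, and has $\hat N=X\hat\varrho$. Since $\mathcal S'(-j^2)^2=1/(4j^4)$, the conditions \eqref{all} hold for every $j$.

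Finally, $X\in\mathcal C$ and $\alpha(X)=0$, so $c_M=\alpha(\hat N)=c$. By \eqref{dual}, $\mathcal R_{T,\delta}=\{0\}$. This completes the proof of Theorem~\ref{examples}. \qed

\subsection*{Appendix: the proof of Lemma~\ref{sector}}

After division by a power of $z$, we can assume that the bound on $\Sigma$ holds with $N=-2$. Put
\[
f(t)=\frac1{2\pi i}\int_{\re z=\rho_0}e^{zt}E(z)\,dz .
\]
Then $f$ is continuous, it vanishes for $t\le0$, and $\hat f=E$.

The function $z^2e^{t_2z}E(z)$ is of exponential type in $\re z\ge\rho_0$. It is bounded on the boundary line and, after a slight decrease of $t_2$, on the real axis. By the Phragm\'en--Lindel\"of theorem in the two quadrants, it is bounded in the half-plane. Moving the line of integration to the right, we get $f(t)=0$ for $t<t_2$.

For $t>t_1$ we can instead move the path to $\partial\Sigma$. On the two rays the integrand is $O(e^{(t-t_1)\re z})$, with $\re z=-|z|/\sqrt2$. So $f$ is real analytic on $(t_1,\infty)$. As $t_1<t_2$, we conclude that $f=0$, and hence $E=0$. \qed

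\begin{thebibliography}{99}

\bibitem{BI} V. Barbu, M. Iannelli, Controllability of the heat equation with memory, \emph{Differential Integral Equations} 13 (2000), 1393--1412.

\bibitem{FR} H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, \emph{Arch. Rational Mech. Anal.} 43 (1971), 272--292.

\bibitem{Fo} O. Forster, \emph{Lectures on Riemann Surfaces}, Springer, 1981.

\bibitem{HP} A. Halanay, L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory, arXiv:1404.2745.

\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

\bibitem{Le} B. Ya. Levin, \emph{Lectures on Entire Functions}, Amer. Math. Soc., 1996.

\bibitem{MWZ} L. Ma, G. Wang, Y. Zhang, Sampling observability for heat equations with memory, arXiv:2411.14382.

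\bibitem{Mi} S. Mizohata, Unicit\'e du prolongement des solutions pour quelques op\'erateurs diff\'erentiels paraboliques, \emph{Mem. Coll. Sci. Univ. Kyoto Ser. A} 31 (1958), 219--239.

\bibitem{P} L. Pandolfi, Controllability properties for equations with memory of fractional type, arXiv:1904.03940.

\bibitem{Po} V. M. Popov, Pointwise degeneracy of linear, time-invariant, delay-differential equations, \emph{J. Differential Equations} 11 (1972), 541--561.

\bibitem{SV} D. A. Souza, R. Vanlaere, Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory, arXiv:2612.26463.

\bibitem{WZZ} G. Wang, Y. Zhang, E. Zuazua, Observability for heat equations with time-dependent analytic memory, arXiv:2101.10615.

\bibitem{ZG} X. Zhou, H. Gao, Interior approximate and null controllability of the heat equation with memory, \emph{Comput. Math. Appl.} 67 (2014), 602--613.

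\end{thebibliography}

\end{document}
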